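# Local distinguishability of bosonic Gaussian states and applications to data hiding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace distance between two Gaussian states is controlled by their first and second moments, and these can be measured one mode at a time. The measurement that attains the trace distance, however, acts on all modes together. How much of the trace distance remains visible when the modes sit in different laboratories that communicate only classically? We show that the worst-case loss is bounded independently of energy, and we determine how it grows. For two parties with $n_A$ and $n_B$ modes, the loss is a factor $\Theta(\sqrt{\min(n_A,n_B)})$. For $n$ parties with one mode each, it lies between $\Omega(n/\log n)$ and $O(n)$. Both statements allow arbitrary non-Gaussian local measurements. The second cannot be proved by partial transposition, because PPT measurements lose only a factor $\Theta(\sqrt n)$ in that setting. We obtain it from a Gaussian code that spreads $m$ modes over $O(m\log m)$ parties, who can then do essentially no better than measuring a single quadrature of the input.

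***Introduction.***— A Gaussian state of a continuous variable (CV) system is specified by a vector and a matrix: its first moment and its covariance matrix [1]. Bittel, Mele, Mele, Tirone and Lami [2] proved that an error in these data produces an error of the same order in trace distance. Their method is to differentiate the state with respect to its covariance matrix.

The trace distance owes its operational meaning to the Holevo–Helstrom measurement, which needs all modes in one place. In an optical network or a telescope array, one may have only local operations and classical communication (LOCC). For general states this restriction can destroy almost all distinguishability, a phenomenon called *data hiding* [3]. Gaussian states might be expected to resist it, since every entry of a covariance matrix is accessible to local homodyne detection.

**Problem 1 (Informal version).** *The modes of an unknown state, which is one of two given Gaussian states, are distributed among several parties. How much worse can the parties do than an observer who holds all the modes?*

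For a class $\mathcal M$ of measurements, define [4]
$$D_{\mathcal M}(\rho,\sigma):=\sup_{\{E_\alpha\}\in\mathcal M}\frac12\sum_\alpha\big|\operatorname{Tr}[E_\alpha(\rho-\sigma)]\big|.$$
Allowing all measurements gives the trace distance $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

**Problem 2 (Formal version of Problem 1).** *Let $k\ge2$ parties hold $n_1,\dots,n_k\ge1$ modes, with $n=\sum_jn_j$. Determine the Gaussian data hiding ratio*
$$R_{\mathcal M}:=\sup_{\rho\ne\sigma\ \mathrm{Gaussian}}\frac{D(\rho,\sigma)}{D_{\mathcal M}(\rho,\sigma)},$$
*where energy and squeezing are unconstrained.*

In this work, we solve Problem 2 for LOCC up to constants when the number of parties is bounded. We solve it up to one logarithm when each party holds a bounded number of modes. For PPT measurements we solve it up to constants for every partition.

The answer turns on a choice that Ref. [2] could regard as inessential: the norm used to compare covariance matrices. The trace norm bounds what a global observer sees. The Hilbert–Schmidt norm is always visible to two parties. With many parties, only the operator norm is guaranteed to be visible.

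***Prior work.***— In finite dimensions, the bipartite hiding ratio for arbitrary states is of the order of the smaller local dimension [4–6]. Multipartite hiding is studied in [7–9]. For CV systems, Lami [10] bounded hiding against LOCC in terms of the local energy. Some such constraint is necessary for arbitrary states, even with one mode per party.

A different line of work restricts the observer to *Gaussian* measurements [10–12]. Chen et al. [13] proved a sharp $\sqrt n$ gap between the trace distance of Gaussian states and the total variation distance of their Wigner functions, using a refinement [14] of the bound in [2]. These results do not determine $R_{\rm LOCC}$, since Gaussian measurements can be nonlocal and local measurements can be non-Gaussian.

The closest works are those of Tsang [15] and of Wang and Smith [12]. Tsang used partial transposition to show that local measurements are inefficient on weak thermal light when temporal modes are measured one after another. He asked whether collective local measurements help. Motivated by this, Wang and Smith showed that two weak thermal states hide a bit from Gaussian measurements. They also constructed non-Gaussian mixtures that hide a bit from Gaussian LOCC.

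Our two-party lower bound, which is the simplest part of this paper, uses the thermal states of [12] and proves that they hide the bit from all PPT measurements. To our knowledge, neither the matching upper bound nor a many-party ratio has been obtained before.

***Notation.***— We follow the conventions of [2]. The quadratures satisfy $[\hat{\mathbf R},\hat{\mathbf R}^\intercal]=i\Omega$, covariance matrices satisfy $V+i\Omega\ge0$, and the vacuum has $V=\mathbb 1$. We write $\rho(V,\mathbf m)$ for a Gaussian state and $\rho(V):=\rho(V,0)$. For a pair $\rho=\rho(V,\mathbf m)$ and $\sigma=\rho(W,\mathbf m')$, we set
$$\Delta:=V^{-1/2}(W-V)V^{-1/2},\qquad d:=\|V^{-1/2}(\mathbf m'-\mathbf m)\|_2 .$$
Schatten norms are denoted by $\|\cdot\|_p$. The letters $c,C$ denote positive universal constants that may change between occurrences.

We use five nested classes of measurements:

- **HOM:** each party applies a passive interferometer and homodyne detection, and the outcomes are pooled.
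- **LO:** each party performs an arbitrary measurement, and the outcomes are pooled.
- **LOCC:** the parties may also communicate while measuring.
- **SEP:** every POVM element is fully separable.
- **PPT:** every POVM element stays positive under transposition of any subset of the parties.

***Tight bounds for two parties.***— For two parties, only the smaller laboratory matters, and communication during the measurement does not change the order of the ratio.

**Theorem 3 (Bipartite Gaussian data hiding ratio).** *For two parties with $n_A$ and $n_B$ modes,*
$$\sqrt{\min(n_A,n_B)/8}\ \le\ R_{\rm PPT}\le R_{\rm LOCC}\le R_{\rm LO}\ \le\ C\sqrt{\min(n_A,n_B)} .$$

One of two strategies always achieves the upper bound. Either both parties perform homodyne detection, or the larger party performs the Holevo–Helstrom measurement on its marginal. All proofs are in the Supplemental Material (SM).

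***A code that exposes one quadrature.***— Any single quadrature $u^\intercal\hat{\mathbf R}$ is a sum of single-mode quadratures, so it can be measured locally by any number of parties (compare [12, Theorem 2]). The best choice of $u$ gives a bias of order at least $\min(1,\|\Delta\|_\infty)$. Our main result shows that a Gaussian encoding can hide everything else.

**Theorem 4 (Gaussian hiding code).** *Let $m\ge1$, $a\ge1$ and $\delta\in(0,1)$. There are a Gaussian channel $\mathcal E$ from $m$ modes to $O(m\log(2ma/\delta))$ modes and a Gaussian recovery channel $\mathcal R$ with the following properties. For all covariance matrices $V,W$ of operator norm at most $a$,*
$$D\big(\mathcal R\circ\mathcal E(\rho(V)),\,\rho(V)\big)\le\delta. \tag{1}$$
*Moreover, if each output mode is held by a different party, then*
$$D_{\rm SEP}\big(\mathcal E(\rho(V)),\,\mathcal E(\rho(W))\big)\le4\|\Delta\|_\infty+\delta , \tag{2}$$
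*where $\Delta$ is computed from the inputs. The encoded states have energy polynomial in $m$, $a$ and $1/\delta$.*

The encoder masks the input with a large random displacement, as in a CV one-time pad [16]. It stores the key in commuting collective quadratures of further modes. Any two independent components of the key have local parts that strongly fail to commute in a constant fraction of the laboratories. The uncertainty principle then prevents the parties from resolving two of them at once.

***Arbitrary partitions.***— The two constructions can be combined with an upper bound that holds for every partition.

**Theorem 5 (Multipartite Gaussian data hiding ratios).** *Let $r:=n-\max_jn_j$. Then*
$$c\sqrt r\le R_{\rm PPT}\le C\sqrt r, \tag{3}$$
$$c\Big(\sqrt r+\frac{k}{\log k}\Big)\le R_{\rm SEP}\le R_{\rm LOCC}\le R_{\rm LO}\le C\sqrt{kr}. \tag{4}$$
*In particular, $c\,n/\log n\le R_{\rm LOCC}\le Cn$ for $n$ single-mode parties.*

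Equation (3) shows why Theorem 4 needs a direct analysis of product operators. An argument based only on positivity of partial transposes cannot give a ratio above $O(\sqrt n)$.

***Application to data hiding.***— Encoding either the vacuum or a faint thermal state gives a nearly optimal Gaussian scheme for hiding one bit from many parties.

**Corollary 6 (Hiding a bit from $n$ parties).** *There are two Gaussian states of $n$ single-mode parties, with energy polynomial in $n$, such that*
$$D\ge1-O\Big(\frac{\log n}{n}\Big),\qquad D_{\rm LOCC}\le D_{\rm SEP}=O\Big(\frac{\log^2n}{n}\Big).$$
*Conversely, every Gaussian pair with $D\ge\frac12$ has $D_{\rm LOCC}\ge c/n$.*

***Discussion and conclusions.***— Gaussian states can hide data from arbitrary local measurements. Their ability to do so is limited by the number of modes, however much energy is available, and it increases with the number of parties. Classical light is optimal, up to a constant, for two parties. Our many-party code uses squeezing.

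We have not closed the logarithmic gap for single-mode parties. Equation (4) also leaves a polynomial gap in intermediate regimes, such as $\sqrt n$ parties with $\sqrt n$ modes each. Finally, the code is obtained by a random choice, and an explicit one would be desirable.

---

# Supplemental Material

Section A collects known tools. Section B proves the upper bounds in Theorems 3 and 5. Section C constructs the code of Theorem 4. Section D proves the lower bounds and Corollary 6.

## A. Preliminaries

### A.1 Measurements

By a fully separable operator we mean an element of the weak-$*$ closed cone generated by tensor products of positive operators. To bound $D_{\rm SEP}$, it suffices to consider finite POVMs whose elements are such products.

Indeed, compress a binary separable POVM by a tensor product of local Fock cutoffs. Its elements become finite sums of products, and the complement of the cutoff is such a sum too. The outcome probabilities converge as the cutoffs grow.

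We use one classical result [17, Theorem 1.1]. If $\Sigma,\Sigma'>0$ and $\lambda_j$ are the eigenvalues of $\Sigma^{-1}\Sigma'-\mathbb 1$, then
$$\mathrm{TV}\big(N(0,\Sigma),N(0,\Sigma')\big)\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_j\lambda_j^2\big)^{1/2}\Big\}. \tag{S1}$$
For arbitrary means, (S1) holds with $1/200$. This follows by taking the difference of two independent samples and using subadditivity of total variation.

### A.2 Gaussian states and their derivatives

The Wigner function of $\rho(V)$ is $w(z)\propto e^{-z^\intercal V^{-1}z}$. Williamson's theorem gives $V^{-1}\le\Omega^\intercal V\Omega$, so $V\le a\mathbb 1$ implies $V\ge\mathbb 1/a$. The Gaussian noise channel $\mathcal N_K$ applies a displacement drawn from $N(0,K/2)$ and maps $V$ to $V+K$.

The map $(V,\mathbf m)\mapsto\rho(V,\mathbf m)$ is continuously differentiable in trace norm [2]. We write $\partial_X\rho$ for the derivative in the covariance direction $X$. The variance of $\hat{\mathbf R}^\intercal H\hat{\mathbf R}$ in $\rho(V)$, for $H$ real symmetric, is [2]
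$$q_V(H):=\tfrac12\operatorname{Tr}[HVHV+H\Omega H\Omega]. \tag{S2}$$
Thus $\sqrt{q_V}$ is a seminorm. Since $\|V^{-1/2}\Omega V^{-1/2}\|_\infty\le1$, we also have $q_V(H)\le\|V^{1/2}HV^{1/2}\|_2^2$.

The next lemma is essentially known. Parts (a) and (c) follow [2, 14], and part (b) is the equation for the symmetric logarithmic derivative [18]. We prove the form that we need.

**Lemma S1 (Derivative identities).** *Let $\rho=\rho(V)$.*

*(a) Call $\hat\ell=v^\intercal V^{-1}\hat{\mathbf R}$ normalised if $v^\intercal V^{-1}v=1$. In that case $\operatorname{Tr}[\rho\hat\ell^2]=\frac12$, $\operatorname{Tr}[\rho(\hat\ell^2-1)^2]=\frac34$, and*
$$\partial_{vv^\intercal}\rho=\tfrac14\{\hat\ell^2-1,\rho\}+\tfrac12\hat\ell\rho\hat\ell .$$

*(b) If $\hat Q=\hat{\mathbf R}^\intercal H\hat{\mathbf R}-\frac12\operatorname{Tr}[HV]$ and $Y=VHV+\Omega H\Omega$, then $\frac12\{\hat Q,\rho\}=\partial_Y\rho$.*

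*(c) If $\Delta\ge-\frac12\mathbb 1$, then $D(\rho(V,\mathbf m),\rho(W,\mathbf m'))\le\|\Delta\|_1+d$.*

*Proof.* Left and right multiplication by $\hat{\mathbf R}$ act on Wigner functions as $z\pm\frac i2\Omega\nabla$. Direct differentiation gives
$$\partial_Xw=\tfrac14\nabla^\intercal X\nabla w=\big(z^\intercal V^{-1}XV^{-1}z-\tfrac12\operatorname{Tr}[XV^{-1}]\big)w .$$
For $X=vv^\intercal$, this is the Wigner function of $\frac14\{\hat\ell,\{\hat\ell,\rho\}\}-\frac12\rho$. The moments in (a) are those of $N(0,\frac12)$.

For (b), the Wigner function of $\frac12\{\hat Q,\rho\}$ is
$$\big(z^\intercal Hz-\tfrac12\operatorname{Tr}[HV]\big)w-\tfrac14\nabla^\intercal\Omega^\intercal H\Omega\nabla w=\partial_Yw .$$

For (c), part (a) and Cauchy–Schwarz give $\|\partial_{vv^\intercal}\rho\|_1\le\frac{1+\sqrt3}4$. Diagonalising $V^{-1/2}XV^{-1/2}$ then gives $\|\partial_X\rho\|_1\le\frac{1+\sqrt3}4\|V^{-1/2}XV^{-1/2}\|_1$. Integrating from $V$ to $W$, we obtain
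$$D(\rho(V),\rho(W))\le\tfrac{1+\sqrt3}8\|\log(\mathbb 1+\Delta)\|_1\le\|\Delta\|_1 .$$
The derivative along a displacement $x$ is $\{x^\intercal V^{-1}\hat{\mathbf R},\rho\}$, whose trace norm is at most $\sqrt2\,\|V^{-1/2}x\|_2$. Integration and the triangle inequality conclude the proof. ∎

## B. Upper bounds on the hiding ratio

### B.1 What local measurements always see

**Lemma S2 (Local homodyne detection).** *For any two Gaussian states shared by $k$ parties,*
$$D_{\rm HOM}\ge c\min\Big\{1,\ \|\Delta\|_\infty+\frac{\|\Delta\|_2}{\sqrt k}+d\Big\}.$$

*Proof.* Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\Delta$ of one sign, ordered by decreasing modulus. Choose vectors $u_i$ with $u_i^\intercal Vu_j=\delta_{ij}$ and $u_i^\intercal Wu_j=(1+\lambda_i)\delta_{ij}$. Let $\Omega_j$ be the block of $\Omega$ belonging to party $j$, extended by zero.

Set $N_l=(k+2)(l-1)+1$. For as long as $u_{N_l}$ exists, choose $w_l\in\operatorname{span}(u_1,\dots,u_{N_l})$ with $w_l^\intercal Vw_l=1$, orthogonal to $w_1,\dots,w_{l-1}$ for each of the forms $V,W,\Omega_1,\dots,\Omega_k$. This is possible because there are only $N_l-1$ linear constraints.

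The components of the $w_l$ held by any one party span an isotropic subspace. A passive interferometer maps this subspace into the span of the position quadratures. Hence a single HOM measurement yields all the $w_l^\intercal\hat{\mathbf R}$.

These outcomes are independent Gaussians under both hypotheses, and their variance ratios differ from $1$ by at least $|\lambda_{N_l}|$. By the ordering,
$$\sum_l\lambda_{N_l}^2\ge\max\Big\{\lambda_1^2,\ \frac1{k+2}\sum_i\lambda_i^2\Big\}.$$
Applying (S1) for each sign gives the two terms involving $\Delta$.

Finally, measure $u^\intercal\hat{\mathbf R}$ with $u=V^{-1}(\mathbf m'-\mathbf m)$, and test whether it exceeds $u^\intercal\mathbf m'$. The bias is $\Phi(\sqrt2\,d)-\frac12\ge c\min(1,d)$, where $\Phi$ is the standard normal distribution function. ∎

**Lemma S3 (PPT measurements).** *For every partition, $D_{\rm PPT}\ge c\min\{1,\|\Delta\|_2+d\}$.*

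*Proof.* By Lemma S2 we may assume $\|\Delta\|_\infty\le\frac14$ and $d\le CD_{\rm PPT}$. Displacements are local, so Lemma S1(c) reduces the claim to zero first moments.

For $H>0$, let $E_H$ be the operator with Weyl symbol $e^{iz^\intercal Hz}$. By Williamson's theorem and Mehler's formula, $E_H$ is unitarily equivalent to a tensor product of operators
$$\frac1{1-ih}\Big(\frac{1+ih}{1-ih}\Big)^{\hat n},\qquad h>0,$$
where $\hat n$ is the photon number. Hence $\|E_H\|_\infty\le1$.

Partial transposition reverses some momenta in the symbol, which preserves $H>0$. So all partial transposes of $E_H$ are contractions. If $O$ is the Hermitian part of any phase multiple of $E_H$, then $\{(\mathbb 1\pm O)/2\}$ is a PPT measurement. Therefore
$$D_{\rm PPT}\ge\tfrac12\big|\operatorname{Tr}[E_H(\rho(V)-\rho(W))]\big|.$$
The expectations are Gaussian integrals, and the bound extends to $H\ge0$ by continuity.

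Choose a set $J$ of eigenvalues of $\Delta$ of one sign such that $\lambda:=(\sum_{j\in J}\lambda_j^2)^{1/2}$ lies between $\min\{\frac14,\|\Delta\|_2/\sqrt2\}$ and $\frac12$. With $u_j$ as above, take $h_j=|\lambda_j|/\lambda$ and $H=\sum_{j\in J}h_ju_ju_j^\intercal$. The two expectations are
$$\prod_j(1-ih_j)^{-1/2}\qquad\text{and}\qquad\prod_j\big(1-ih_j(1+\lambda_j)\big)^{-1/2}.$$
The first has modulus at least $e^{-1/4}$. Their arguments differ by
$$\tfrac12\sum_j\big|\arctan(h_j(1+\lambda_j))-\arctan h_j\big|\in[\lambda/6,\lambda/2].$$
Their distance is thus at least $e^{-1/4}\sin(\lambda/6)\ge\lambda/10$. ∎

### B.2 The cost of discarding a few modes

Since $\|\Delta\|_1\le\sqrt{2n}\,\|\Delta\|_2$, Lemmas S1 and S2 already give $R_{\rm LO}\le C\sqrt{kn}$. The next lemma removes the largest party from the count. Its second step uses a truncation by fourth moments, in the spirit of [19].

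**Lemma S4 (Discarding $r$ modes).** *Let $V,W$ be covariance matrices on $AB$, where $A$ has $r\ge1$ modes. If $\|\Delta\|_2\le\frac12$, then*
$$D(\rho(V),\rho(W))\le C\sqrt r\,\Big(D(\rho(V_B),\rho(W_B))+\|\Delta\|_2\Big).$$

*Proof.* Write $X=W-V$, $V_t=V+tX$ and $\rho_t=\rho(V_t)$, so that $\frac12V\le V_t\le\frac32V$ for $t\in[0,1]$. Set $|H|_V=\|V^{1/2}HV^{1/2}\|_\infty$ and
$$\mu:=\max\big\{\operatorname{Tr}[HX]:\ |H|_V\le1,\ q_V(H)\le1,\ q_W(H)\le1\big\}.$$
By (S2),
$$q_{V_t}(H)=(1-t)q_V(H)+t\,q_W(H)-\tfrac{t(1-t)}2\operatorname{Tr}[HXHX], \tag{S3}$$
and the last term has modulus at most $|H|_V^2/32$.

*Step 1: bounding the distance by $\mu$.* Let $G$ be self-adjoint and equal to a bounded operator plus a quadratic polynomial in $\hat{\mathbf R}$. Suppose that, for all $t$ and all $\hat\ell$ normalised with respect to $V_t$,
$$\operatorname{Tr}[\rho_tG^2]\le b^2,\qquad|\operatorname{Tr}[G\hat\ell\rho_t\hat\ell]|\le b . \tag{S4}$$
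Fix $t\in(0,1)$. Define a symmetric matrix $H$ by requiring $\operatorname{Tr}[G\,\partial_Y\rho_t]=\frac12\operatorname{Tr}[HY]$ for all symmetric $Y$.

Lemma S1(a) gives $|H|_{V_t}\le2(\frac{\sqrt3}4+\frac12)b\le2b$, and hence $|H|_V\le4b$. With $Y=V_tHV_t+\Omega H\Omega$ and the corresponding centred observable $\hat Q$, we have
$$q_{V_t}(H)\overset{\rm(i)}=\operatorname{Tr}[G\,\partial_Y\rho_t]\overset{\rm(ii)}=\tfrac12\operatorname{Tr}[G\{\hat Q,\rho_t\}]\overset{\rm(iii)}\le b\sqrt{q_{V_t}(H)} .$$
Here (i) is (S2), (ii) is Lemma S1(b), and (iii) is Cauchy–Schwarz. So $q_{V_t}(H)\le b^2$.

By (S3), both $q_V(H)$ and $q_W(H)$ are at most $\frac32b^2/(t(1-t))$. The matrices $\pm\sqrt{t(1-t)}\,H/(2b)$ are therefore feasible for $\mu$, which gives $|\operatorname{Tr}[G\,\partial_X\rho_t]|\le b\mu/\sqrt{t(1-t)}$. Integrating over $t$,
$$|\operatorname{Tr}[G(\rho_1-\rho_0)]|\le\pi b\mu . \tag{S5}$$
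Self-adjoint contractions satisfy (S4) with $b=1$. Hence $D(\rho_0,\rho_1)\le\frac\pi2\mu$.

*Step 2: the converse $D(\rho_0,\rho_1)\ge c\min(1,\mu)$.* Let $H$ attain $\mu$, and let $\hat Q=\hat{\mathbf R}^\intercal H\hat{\mathbf R}-\frac12\operatorname{Tr}[HV]$. Its mean in $\rho_t$ is $t\mu/2$. If $\mu\ge8$, Chebyshev's inequality gives $D(\rho_0,\rho_1)\ge\frac12$.

Assume $\mu\le8$. We claim that, for all $t$ and all normalised $\hat\ell$,
$$\operatorname{Tr}[\rho_t\hat Q^4]\le C,\qquad\operatorname{Tr}[\rho_t\hat\ell\hat Q^2\hat\ell]\le C. \tag{S6}$$
The mean is bounded, so we may centre $\hat Q$ when proving this. The quadratures $V_t^{-1/2}\hat{\mathbf R}$ have two-point matrix $\Gamma=\frac12(\mathbb 1+iV_t^{-1/2}\Omega V_t^{-1/2})$, with $0\le\Gamma\le\mathbb 1$. The matrix $h=V_t^{1/2}HV_t^{1/2}$ satisfies
$$\|h\|_\infty\le\tfrac32,\qquad\|\Gamma^{1/2}h(\Gamma^\intercal)^{1/2}\|_2^2=\tfrac12q_{V_t}(H)\le1 .$$

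Wick's theorem expresses each moment in (S6) as a sum of boundedly many products of cycles and at most one open chain. A cycle has the form $\operatorname{Tr}[h\Gamma_1\cdots h\Gamma_p]$ with $2\le p\le4$. Here $\Gamma_i$ is $\Gamma$ or $\Gamma^\intercal$, according to whether the cycle moves right or left in the operator product.

A closed cycle changes direction at least twice. Thus at least two of its factors $\Gamma_{i-1}^{1/2}h\Gamma_i^{1/2}$ have Hilbert–Schmidt norm at most $1$, and all have operator norm at most $\frac32$. So cycles are bounded. The open chain joins the two copies of $\hat\ell$ and is bounded by $\max(1,\|h\|_\infty^2)$. This proves (S6).

Now take $G=\hat Q-\sin(\theta\hat Q)/\theta$ with $\theta>0$. Since $|G|\le\theta\hat Q^2$, condition (S4) holds with $b=C\theta$. By (S5),
$$\operatorname{Tr}[\sin(\theta\hat Q)(\rho_1-\rho_0)]\ge\theta\mu\big(\tfrac12-\pi C\theta\big).$$
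A small universal $\theta$ gives the converse.

*Step 3: restriction to $B$.* Let $H$ attain $\mu$, and now put $h=V^{1/2}HV^{1/2}$. Let $P$ be the orthogonal projector onto $V^{1/2}(0\oplus\mathbb R^{2n_B})$, a subspace of codimension $2r$. Then $H'=V^{-1/2}PhPV^{-1/2}$ is supported on $B$, and
$$\|h-PhP\|_2^2=\|P^\perp h\|_2^2+\|PhP^\perp\|_2^2\le4r .$$
The properties of $q$ stated after (S2) show that $\sqrt{q_V(H')}$ and $\sqrt{q_W(H')}$ are at most $1+3\sqrt r\le4\sqrt r$. These variances depend only on the marginals on $B$.

Also, $|H'|_{V_B}=\|PhP\|_\infty\le1$, because both sides equal the spectral radius of $H'V$. Hence $H'/(4\sqrt r)$ is feasible for the quantity $\mu_B$ associated with $V_B,W_B$, and
$$\mu=\operatorname{Tr}[H'X]+\operatorname{Tr}[(h-PhP)\Delta]\le4\sqrt r\,\mu_B+2\sqrt r\,\|\Delta\|_2 .$$
The relative difference of $V_B,W_B$ is orthogonally equivalent to a compression of $\Delta$, so Step 2 applies on $B$. If $\mu_B\ge1$, the marginal distance is at least $c$ and the lemma is immediate. Otherwise $\mu_B\le CD(\rho(V_B),\rho(W_B))$, and Step 1 finishes the proof. ∎

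### B.3 Proof of the upper bounds in Theorems 3 and 5

Let $B$ be the largest party, and let $A$ consist of the remaining $r$ modes. Since $D\le1$, we may assume $D_{\rm LO}\le c/\sqrt k$ for a small constant $c$. Lemma S2 then gives
$$d\le CD_{\rm LO},\qquad\|\Delta\|_2\le C\sqrt k\,D_{\rm LO}\le\tfrac12 .$$
By Lemma S1(c), aligning the first moments changes the global and marginal trace distances by at most $d$. Lemma S4 therefore yields
$$D(\rho,\sigma)\le C\sqrt r\,\big(D(\rho_B,\sigma_B)+d+\|\Delta\|_2\big)\le C\sqrt{kr}\,D_{\rm LO}(\rho,\sigma),$$
where we used $D(\rho_B,\sigma_B)\le D_{\rm LO}(\rho,\sigma)$. For PPT measurements, the same argument with Lemma S3 in place of Lemma S2 removes the factor $\sqrt k$. ∎

## C. The Gaussian hiding code

We first choose the quadratures that store the key. We then record an operator inequality between Gaussian states and prove Theorem 4. Bounding a secret's Fourier coefficients by products over the parties is a familiar idea in classical leakage-resilient secret sharing [20]. Here the decay of those products comes from noncommutativity.

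### C.1 Product states resolve only one direction of the key

Let $Z=\operatorname{diag}(1,-1)$. Given $A_1,\dots,A_g\in\mathbb R^{2m\times2}$, define the following on $2g$ modes:
$$M=(A_1,\,A_1Z,\,\dots,\,A_g,\,A_gZ),\qquad\hat{\mathbf y}=M\hat{\mathbf R}.$$
On one mode $Z\Omega Z=-\Omega$, so $M\Omega M^\intercal=0$. The $2m$ components of $\hat{\mathbf y}$ therefore commute. In a state $\phi$ they have a joint probability distribution, with characteristic function $\chi_\phi(\xi)=\operatorname{Tr}[\phi\,e^{i\xi^\intercal\hat{\mathbf y}}]$. In this section $|\xi|$ denotes the Euclidean norm.

**Lemma S5 (One visible direction).** *Let $0<\eta\le1\le\Lambda$ and $g>128\,m\log(1920\,m\Lambda^2/\eta^2)$. There are matrices $A_j$ with $\|A_j\|_2^2\le320m/\eta^2$ for which the following holds. For every product state $\phi$ of the $2g$ modes, there is a unit vector $u\in\mathbb R^{2m}$ such that, with $P=\mathbb 1-uu^\intercal$,*
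$$|\xi|\le\Lambda\ \text{ and }\ |P\xi|>\eta\quad\Longrightarrow\quad|\chi_\phi(\xi)|\le e^{-g/300}.$$

*Proof.* Let $|\xi\wedge\zeta|$ be the area of the parallelogram spanned by $\xi$ and $\zeta$. Call the pair $(\xi,\zeta)$ *admissible* if $|\xi|,|\zeta|\le\Lambda$ and $|\xi\wedge\zeta|\ge\eta^2$. Set $\theta_j=\xi^\intercal A_j\Omega A_j^\intercal\zeta$. We first find matrices such that
$$\text{every admissible pair has }\cos\theta_j\le0\text{ for at least }g/8\text{ indices }j. \tag{S7}$$

Draw all entries of the $A_j$ independently from $N(0,4/\eta^2)$. For a fixed admissible pair, $\theta_j$ is $4|\xi\wedge\zeta|/\eta^2$ times the determinant of a $2\times2$ standard Gaussian matrix. That determinant has characteristic function $(1+t^2)^{-1}$, and hence density $\frac12e^{-|x|}$. So $|\theta_j|$ is exponential with some mean $s\ge4$. With $x=e^{-2\pi/(3s)}\ge e^{-\pi/6}$, summing over periods gives
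$$\Pr\big[\cos\theta_j\le-\tfrac12\big]=\frac{x}{1+x+x^2}\ge0.3 .$$

Replace $A_j$ by zero whenever $\|A_j\|_2^2>320m/\eta^2$. By Markov's inequality this happens with probability at most $1/20$, so the probability above remains at least $\frac14$. By Hoeffding's inequality, the probability that fewer than $g/8$ indices have $\cos\theta_j\le-\frac12$ is at most $e^{-g/32}$.

Take a maximal $h$-separated set of admissible pairs for the norm $\max(|\xi|,|\zeta|)$, with $h=\eta^2/(640m\Lambda)$. It has at most $(3\Lambda/h)^{4m}<e^{g/32}$ elements. Hence some choice of matrices works for all of them.

Since $\|A_j\Omega A_j^\intercal\|_\infty\le\frac12\|A_j\|_2^2\le160m/\eta^2$, moving an admissible pair to the nearest element of this set changes each $\theta_j$ by at most $\frac12<\frac\pi6$. This proves (S7).

Now fix a product state $\phi$, an admissible pair, and an index $j$ with $\cos\theta_j\le0$. On mode $2j-1$, the unitaries $U=e^{i\xi^\intercal A_j\hat{\mathbf R}}$ and $U'=e^{i\zeta^\intercal A_j\hat{\mathbf R}}$ satisfy $UU'=e^{-i\theta_j}U'U$. Multiply them by phases so that their expectations $x,x'$ are nonnegative. If $\psi$ purifies the state of this mode, then
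$$\sqrt2\le\|(UU'-U'U)\psi\|\le2\|(U-1)\psi\|+2\|(U'-1)\psi\|\le4\sqrt{2-2\min(x,x')} .$$
Thus $xx'\le\min(x,x')\le15/16$. The function $\chi_\phi$ factorises over modes, and every factor has modulus at most $1$. So every admissible pair satisfies
$$|\chi_\phi(\xi)\chi_\phi(\zeta)|\le(15/16)^{g/8}\le e^{-g/128}.$$

Consequently, the compact set $\Xi=\{\xi:|\xi|\le\Lambda,\ |\chi_\phi(\xi)|\ge e^{-g/300}\}$ contains no admissible pair. Let $\xi_*\in\Xi$ have maximal norm. If $|\xi_*|\le\eta$, any $u$ works. Otherwise take $u=\xi_*/|\xi_*|$. Every $\xi\in\Xi$ then has $|P\xi|=|\xi\wedge\xi_*|/|\xi_*|\le\eta$. ∎

### C.2 An operator inequality

**Lemma S6 (Domination).** *If $\gamma$ is a covariance matrix and $\gamma<\Sigma\le\Sigma'$, then*
$$\rho(\Sigma)\le\sqrt{\frac{\det(\Sigma'-\gamma)}{\det(\Sigma-\gamma)}}\;\rho(\Sigma').$$

*Proof.* We have $\rho(\Sigma)=\mathcal N_{\Sigma-\gamma}(\rho(\gamma))$ and $\rho(\Sigma')=\mathcal N_{\Sigma'-\gamma}(\rho(\gamma))$. The ratio of the two displacement densities is largest at the origin, where it equals the stated factor. ∎

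### C.3 Proof of Theorem 4

We will prove (1), together with the one-sided estimate
$$V\le W\le(1+\varepsilon)V\quad\Longrightarrow\quad D_{\rm SEP}\big(\mathcal E(\rho(V)),\mathcal E(\rho(W))\big)\le\tfrac32\varepsilon+28\delta \tag{S8}$$
for covariance matrices of norm at most $a$.

This suffices. Inequality (2) is trivial unless $\varepsilon:=\|\Delta\|_\infty\le\frac14$. In that case let $V_+=V^{1/2}(\mathbb 1+\Delta_+)V^{1/2}$, where $\Delta_+$ is the positive part of $\Delta$. Then
$$V\le V_+\le(1+\varepsilon)V,\qquad W\le V_+\le(1+\tfrac43\varepsilon)W,\qquad\|V_+\|_\infty\le2a .$$
Using the code with parameters $2a$ and $\delta/56$, we obtain (2) from two applications of (S8).

*Step 1: parameters.* Let $g=\lceil C_1m\log(2ma/\delta)\rceil$, with $C_1$ to be fixed. Put
$$\nu=\frac\delta{ma},\qquad\kappa=4ma,\qquad T=\frac1\nu\Big(\frac{g^2\kappa}\delta\Big)^2,\qquad\eta=T^{-1/2},\qquad\Lambda=\sqrt{ag},$$
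$$S=640\,gmT,\qquad\beta=1+\frac{2aS}\delta,\qquad L=\Big\lceil\frac{2m(a+1)+\beta S}{\delta^2}\Big\rceil .$$
We need the hypothesis of Lemma S5, and also
$$3\big(4a(L+1)\big)^me^{-g/300}\le\delta . \tag{S9}$$
All the parameters above and their inverses are bounded by a fixed power of $2gma/\delta$. Both requirements therefore follow from $g\ge Cm\log(2gma/\delta)$, which holds for a sufficiently large universal $C_1$.

Fix $M$ from Lemma S5. It satisfies $\operatorname{Tr}[MM^\intercal]\le S$.

*Step 2: encoding and recovery.* The encoder prepares $2g$ two-mode squeezed vacua $\Psi$, each with covariance matrix
$$\begin{pmatrix}\beta\mathbb 1&\sqrt{\beta^2-1}\,Z\\ \sqrt{\beta^2-1}\,Z&\beta\mathbb 1\end{pmatrix}.$$
Call the first halves $K$ (the key modes) and the second halves $K'$. The encoder displaces the $m$ input modes (the data modes) by $\hat{\mathbf y}=M\hat{\mathbf R}_{K'}$. This controlled displacement is a Gaussian unitary. It then discards $K'$ and outputs the data and key modes, $m+2g$ in total. The output energy is polynomial in $m$, $a$ and $1/\delta$.

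The recovery channel displaces the data by $-MZ^{\oplus2g}\hat{\mathbf R}_K$, whose components also commute, and discards $K$. The net displacement is the classical Gaussian vector $M(\hat{\mathbf R}_{K'}-Z^{\oplus2g}\hat{\mathbf R}_K)$. Therefore
$$\mathcal R\circ\mathcal E=\mathcal N_{K_0},\qquad K_0=2\big(\beta-\sqrt{\beta^2-1}\big)MM^\intercal,\qquad\operatorname{Tr}K_0\le\frac{2S}\beta\le\frac\delta a .$$
Since $V^{-1}\le a\mathbb 1$, Lemma S1(c) gives (1).

*Step 3: outcome probabilities.* By Section A.1, it suffices to consider a finite POVM $\{F_\alpha\otimes E_\alpha\}$. Here $F_\alpha\ge0$ acts on the data, and $E_\alpha\ge0$ is a product over the key modes. The operator $E_\alpha$ steers $K'$ to a product state $\phi_\alpha$:
$$\operatorname{Tr}_K[E_\alpha\Psi^{\otimes2g}]=w_\alpha\phi_\alpha,\qquad\sum_\alpha w_\alpha F_\alpha=\mathbb 1 .$$
The second identity follows from completeness of the POVM. Let $P_\alpha=\mathbb 1-u_\alpha u_\alpha^\intercal$ be the projector that Lemma S5 assigns to $\phi_\alpha$. It does not depend on the input state.

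Let $\Pi$ project the data onto total photon number at most $L$. For any covariance matrix $\Sigma$, define
$$p_\alpha(\Sigma)=\operatorname{Tr}\big[(\Pi F_\alpha\Pi\otimes E_\alpha)\,\mathcal E(\rho(\Sigma))\big].$$
Each $p_\alpha$ is a positive linear functional of the input state, and $\sum_\alpha p_\alpha(\Sigma)\le1$.

Conditioned on $E_\alpha$, the data are displaced by a random vector with characteristic function $\chi_{\phi_\alpha}$. Parseval's identity thus gives
$$p_\alpha(\Sigma)=\int_{\mathbb R^{2m}}\frac{d\xi}{(2\pi)^m}\,f_\alpha(\xi)\,\chi_{\phi_\alpha}(\xi)\,e^{-\xi^\intercal\Sigma\xi/4}, \tag{S10}$$
where $f_\alpha(\xi)=w_\alpha\operatorname{Tr}[\Pi F_\alpha\Pi\,e^{-i\xi^\intercal\hat{\mathbf R}}]$. These functions satisfy
$$\sum_\alpha\sup_\xi|f_\alpha(\xi)|\le\operatorname{Tr}\Pi\le(L+1)^m . \tag{S11}$$

For $\|V\|_\infty\le a$, let $\pi^V_\alpha$ be the true probability of outcome $\alpha$ on $\mathcal E(\rho(V))$, and set
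$$G^V_\alpha(t)=p_\alpha(V+\nu\mathbb 1+tP_\alpha).$$
By Lemma S1(c), adding $\nu\mathbb 1$ changes the input by at most $4\delta$ in trace norm. The encoded data then have covariance matrix $V+\nu\mathbb 1+\beta MM^\intercal$, so their mean photon number is at most $\delta^2L$. By the gentle measurement lemma, inserting $\Pi$ costs at most another $2\delta$. Hence
$$\sum_\alpha|\pi_\alpha^V-G_\alpha^V(0)|\le6\delta . \tag{S12}$$

*Step 4: adding noise in all directions but one.* We show that $G^V_\alpha(\kappa)$ is close to $G^V_\alpha(0)$. The numbers $G_\alpha^V(t)$ need not sum to at most one, because the added noise depends on $\alpha$. However, $P_\alpha$ omits only one direction. Lemma S6 with $\gamma=V$ therefore gives
$$\sum_\alpha G_\alpha^V(t)\le\sqrt{1+t/\nu}\,\sum_\alpha p_\alpha\big(V+(\nu+t)\mathbb 1\big)\le\sqrt{1+t/\nu}. \tag{S13}$$

Next we approximate $G^V_\alpha$ on $[0,T]$ by a polynomial. Split the integral (S10) into three regions, and use $V\ge\mathbb 1/a$. In units of $\sup|f_\alpha|$, the errors are as follows.

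- Dropping the region $|\xi|>\Lambda$ costs at most $e^{-\Lambda^2/(8a)}(4a)^m=e^{-g/8}(4a)^m$.
- Dropping the region $|\xi|\le\Lambda$, $|P_\alpha\xi|>\eta$ costs at most $e^{-g/300}(2a)^m$, by Lemma S5.
- In the remaining region, $t|P_\alpha\xi|^2/4\le\frac14$. Replacing $e^{-t|P_\alpha\xi|^2/4}$ by its Taylor polynomial of degree $g$ costs at most $4^{-g}(2a)^m$.

Taking real parts and using (S9) and (S11), we obtain real polynomials $Q_\alpha$ of degree at most $g$ with
$$\sum_\alpha|G_\alpha^V(t)-Q_\alpha(t)|\le\delta\qquad\text{for all }t\in[0,T].$$

Choose signs $s_\alpha$ so that $Q=\sum_\alpha s_\alpha Q_\alpha$ satisfies $Q(\kappa)-Q(0)=\sum_\alpha|Q_\alpha(\kappa)-Q_\alpha(0)|$. Then
$$Q(\kappa)-Q(0)\overset{\rm(i)}\le\kappa\,\frac{2g^2}T\max_{[0,T]}|Q|\overset{\rm(ii)}\le\frac{2g^2\kappa}T\Big(\sqrt{1+T/\nu}+\delta\Big)\le\frac{6g^2\kappa}{\sqrt{\nu T}}=6\delta .$$
In (i) we used the Markov brothers' inequality, which states that $\max_{[0,T]}|Q'|\le(2g^2/T)\max_{[0,T]}|Q|$ for polynomials of degree at most $g$. In (ii) we used (S13).

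Together with (S12) and the two approximation errors, this yields
$$\sum_\alpha|\pi_\alpha^V-G_\alpha^V(\kappa)|\le14\delta . \tag{S14}$$

*Step 5: comparing the two inputs.* Suppose $V\le W\le(1+\varepsilon)V$, and fix $\alpha$. Put
$$\Sigma=V+\nu\mathbb 1+\kappa P_\alpha,\qquad\Sigma'=W+\nu\mathbb 1+\kappa P_\alpha,\qquad\gamma=\frac1{2a}u_\alpha u_\alpha^\intercal+2aP_\alpha .$$
The matrix $\gamma$ is a covariance matrix, since it dominates that of a vacuum squeezed along $u_\alpha$. Moreover, $2\gamma\le\Sigma$. The logarithm of the factor in Lemma S6 is at most
$$\tfrac12\operatorname{Tr}\big[(\Sigma-\gamma)^{-1}(W-V)\big]\overset{\rm(iii)}\le\varepsilon\operatorname{Tr}\big[(V+\kappa P_\alpha)^{-1}V\big]\overset{\rm(iv)}\le\varepsilon\Big(1+\frac{2ma}\kappa\Big)=\tfrac32\varepsilon .$$
In (iii) we used $\Sigma-\gamma\ge\Sigma/2$ and $0\le W-V\le\varepsilon V$. In (iv) we used that $V^{-1/2}P_\alpha V^{-1/2}$ has one zero eigenvalue, while its other eigenvalues are at least $1/a$.

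Thus $G_\alpha^W(\kappa)\ge e^{-3\varepsilon/2}G_\alpha^V(\kappa)$ for every $\alpha$. It follows that
$$\pi_\alpha^V-\pi_\alpha^W\le(1-e^{-3\varepsilon/2})\,\pi_\alpha^V+|\pi_\alpha^V-G_\alpha^V(\kappa)|+|\pi_\alpha^W-G_\alpha^W(\kappa)| .$$
Summing the positive parts and applying (S14) to both $V$ and $W$ proves (S8). ∎

## D. Lower bounds on the hiding ratio

### D.1 Weak thermal light

The following states are those of [12, 15].

**Lemma S7 (Hiding against collective PPT measurements).** *Let two parties share $N$ pairs of modes in the state $\rho_\pm=\rho(V_\pm)^{\otimes N}$, where $\varepsilon>0$ and*
$$V_\pm=\begin{pmatrix}(1+\varepsilon)\mathbb 1&\pm\varepsilon\mathbb 1\\ \pm\varepsilon\mathbb 1&(1+\varepsilon)\mathbb 1\end{pmatrix}.$$
*Then $D(\rho_+,\rho_-)\ge1-(1+\varepsilon)^{-N}$ and $D_{\rm PPT}(\rho_+,\rho_-)\le\varepsilon\sqrt{2N}$.*

*Proof.* The symmetric mode of each pair is thermal with mean photon number $\varepsilon$ under $\rho_+$, and is in the vacuum under $\rho_-$. Testing these modes for the vacuum gives the first bound.

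Partial transposition replaces the off-diagonal blocks by $\pm\varepsilon Z$. A balanced beam splitter on each pair, followed by a quarter-turn of one output, then maps the two transposed operators to $\tau_+^{\otimes2N}$ and $\tau_-^{\otimes2N}$, where
$$\tau_+=\rho(\operatorname{diag}(1+2\varepsilon,1)),\qquad\tau_-=\rho(\operatorname{diag}(1,1+2\varepsilon)).$$
These are valid states with equal symplectic eigenvalues. Their square roots are therefore a common multiple of Gaussian states whose covariance matrices are rescaled by a common factor. The overlap formula $\operatorname{Tr}[\rho(V)\rho(W)]=\det(\frac{V+W}2)^{-1/2}$ and the normalisation $\operatorname{Tr}\tau_\pm=1$ give
$$\operatorname{Tr}\big[\sqrt{\tau_+}\sqrt{\tau_-}\big]=\frac{\sqrt{1+2\varepsilon}}{1+\varepsilon}\ge\sqrt{1-\min(1,\varepsilon^2)} .$$
The partial transpose of a PPT measurement is a measurement. Since $\operatorname{Tr}[\sqrt{\tau_+}\sqrt{\tau_-}]$ is at most the root fidelity, the Fuchs–van de Graaf inequality gives
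$$D_{\rm PPT}(\rho_+,\rho_-)\le D(\tau_+^{\otimes2N},\tau_-^{\otimes2N})\le\varepsilon\sqrt{2N}.\qquad∎$$

For small $\varepsilon$, a constant bias thus requires $N=\Omega(\varepsilon^{-2})$ under LOCC, whereas $N=O(\varepsilon^{-1})$ suffices globally. For this discrimination task, the collective local measurements asked about in [15] do not close the gap.

### D.2 Proof of the lower bounds in Theorems 3 and 5, and of Corollary 6

Unused modes can be placed in the vacuum without changing any of the distances involved. Lemma S7 with $\varepsilon=1/N$ gives a ratio of at least $\sqrt{N/8}$. Taking $N=\min(n_A,n_B)$ proves the lower bound in Theorem 3.

For $k$ parties, form two groups by adding the parties one at a time to the group that currently has fewer modes. The final sizes differ by at most $\max_jn_j$, so each group has at least $r/2$ modes. Applying Lemma S7 across this cut gives $R_{\rm PPT}\ge\sqrt r/4$.

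It remains to prove $R_{\rm SEP}\ge ck/\log k$. Since $R_{\rm SEP}\ge1$, we may assume that $k$ is large. Apply Theorem 4 with $a=3$, $\delta=1/m$ and $m=\lfloor ck/\log k\rfloor$, where $c$ is small enough that the code has at most $k$ output modes. Give these modes to distinct parties.

Encode $V=\mathbb 1$ and $W=(1+2\varepsilon)\mathbb 1$, with $\varepsilon\le1$. Recovery followed by a vacuum test, together with (1) and (2), gives
$$D\ge1-(1+\varepsilon)^{-m}-\frac2m,\qquad D_{\rm SEP}\le8\varepsilon+\frac1m .$$
The choice $\varepsilon=1/m$ gives $R_{\rm SEP}\ge cm$, which completes the proof of Theorem 5.

For $k=n$, the choice $\varepsilon=(\log m)/m$ gives the states in Corollary 6. The converse in that corollary is the upper bound in (4). ∎
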